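\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\Inf}{\operatorname{Inf}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{Influence, Noisy Structures and MaxCon:\\ Separating Inliers from Outliers at the Optimal Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suter, Tennakoon, Zhang, Chin and Bab-Hadiashar proved that, in Maximum Consensus (MaxCon) fitting, outliers have larger Boolean influence than inliers when the data form ``ideal'' structures. Noisy data do not. We prove the ordering for $N$ independent noisy points, outside a vanishing margin, with no restriction on how feasible sets overlap.

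When the density of the data drops abruptly at the edge of the tolerance band, thresholding the uniform influences mislabels $O(1)$ points in expectation, for linear and non-linear models alike. For linear models with smooth noise, uniform influences mislabel $\Omega(N^{2/3})$ points, and so does the exact MaxCon solution. Influences weighted with $q=N^{-3/5}$ mislabel only $O(N^{3/5})$. Both upper bounds are minimax optimal.
\end{abstract}

\section{Introduction}

Maximum Consensus (MaxCon) fitting asks for the largest subset of the data that one model fits within a tolerance $\epsilon$. Infeasibility of a subset is a Monotone Boolean Function, and the influence of a data point is the probability that adding it to a random subset changes that function.

Suter et al.\ \cite{S} computed these influences for \emph{ideal} structures, where no two maximal feasible sets (upper zeros) share more than $p$ points, $p$ being the number of model parameters. They deduced that outliers have larger influence than inliers; see also \cite{T}. Their non-ideal ordering compares only points whose patterns of membership in the upper zeros are nested. Zhang et al.\ \cite{Z} carried the calculation over to subsets that contain each point with probability $q$, and to single levels of the Boolean Cube. Chin et al.\ \cite{C} proposed labelling the data by thresholding the influences, with experimental support.

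Take line fitting as an example. In a large noisy sample, an outlier near the band can be fitted together with most of the inliers, by moving the line a little. There are then many upper zeros, nearly equal in size and almost coincident, and the results above say little about them. It is also unclear how to choose $q$. Small values work better in experiments \cite{S,T}, and \cite{S} asks for a theoretical study of this.

We address both matters for independently sampled data, taking the inliers to be the points fitted by the model with the largest expected consensus. Two kinds of noise behave differently.
\begin{enumerate}
\item \emph{Sharp edge}, as in the synthetic experiment of \cite{S}. With probability at least $1-Ce^{-cqN\delta}$, every inlier has smaller influence than every point with residual at least $\epsilon+\delta$ (Theorem \ref{order}). An explicit threshold mislabels $O(1/q)$ points in expectation (Theorem \ref{label}). For the uniform influence of \cite{S}, this bound does not depend on $N$.
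\item \emph{Smooth noise}, such as Gaussian, and a linear model. For any fixed $q$ the ordering fails on $\Omega(N^{2/3})$ points, and the exact MaxCon solution mislabels as many (Theorem \ref{cube}). For $q\le N^{-3/5}$ the influences obey an explicit formula (Theorem \ref{gauss}) and the bound $O(1/q)$ holds again. So influences can label the data \emph{more accurately than MaxCon itself}.
\end{enumerate}
No method improves on the resulting orders $1$ and $N^{3/5}$ (Theorem \ref{minimax}).

The closest work outside computer vision is in statistics. Linear MaxCon is Lee's mode regression \cite{L}, and criteria of this kind have the cube root behaviour described by Kim and Pollard \cite{KP}. Horowitz \cite{H} showed that smoothing such a criterion gives the rate $N^{-2/5}$. Jun, Pinkse and Wan \cite{J} obtained improved rates by averaging the parameter against a tempered exponential of the criterion. The same mechanism operates here, with $qN$ as inverse temperature. Influence, however, has no prior or kernel that one is free to choose. It averages over feasible regions built from the same data, and our main task is to control that average.

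\section{Outline}

Section \ref{theory} studies the influences themselves. We replace ideal structures by \emph{regular} ones (section \ref{regular}) and prove the ordering (section \ref{ordering}). For linear models we then give an exact formula for the influences (section \ref{exact}) and evaluate it under smooth noise (section \ref{smooth}). Section \ref{use} counts the errors made by thresholding and proves the lower bounds.

\section{Monotone Boolean Functions, Influence and Noisy Structures}\label{theory}

\subsection{Problem Definition and Notation}

Models $\theta$ range over a closed set $\Theta\subseteq\R^p$. The residual $r(z,\theta)\ge0$ is continuous in $\theta$, and $\theta$ \emph{fits} the point $z$ if $r(z,\theta)\le\epsilon$. Let $H_z$ be the set of models that fit $z$. Given data $z_1,\dots,z_N$ and $S\subseteq[N]$, put $Q_S=\bigcap_{i\in S}H_{z_i}$, with $Q_\emptyset=\Theta$. Thus $S$ is feasible when $Q_S\ne\emptyset$.

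Throughout, $1/N\le q<1$. Under the measure $\mu_q$, each index belongs to $S$ independently with probability $q$. Define
\[
Z=\mu_q(S\text{ feasible}),\quad Z_i^+=\mu_q(S\cup\{i\}\text{ feasible}),\quad Z_i^-=\mu_q(S\setminus\{i\}\text{ feasible}).
\]
The \emph{influence} of point $i$ is $\Inf_i=Z_i^--Z_i^+$. At $q=1/2$ it equals $2\hat f(i)$ in the notation of \cite{S}. The \emph{relative influence} is $J_i=\Inf_i/Z_i^-$. Since $Z=qZ_i^++(1-q)Z_i^-$,
\begin{equation}\label{basic}
Z_i^+=Z-(1-q)\Inf_i,\qquad J_i=\frac{\Inf_i}{Z+q\Inf_i}.
\end{equation}
Hence $\Inf_i$, $J_i$ and $-Z_i^+$ all rank the points in the same order.

\subsection{Regular Structures}\label{regular}

Let the $z_i$ be independent copies of a random point $z$. The symbols $\Pr$ and $\E$ refer to the data. For $V\subseteq\Theta$ put $G(V)=\Pr(H_z\cap V\neq\emptyset)$, and write $G(\theta)=G(\{\theta\})$.

\begin{definition}\label{defreg}
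Let $\kappa\in\{1,2\}$, $\rho>0$, $\Lambda\ge1$, $\theta^*\in\Theta$ and $U=\{\theta\in\Theta:|\theta-\theta^*|\le\rho\}$. The data are \emph{$\kappa$-regular} if:
\begin{itemize}
\item[(A1)] $r(z,\cdot)$ is $\Lambda$-Lipschitz on $U$, and $\Pr(|r(z,\theta)-\epsilon|\le t)\le\Lambda t$ for $\theta\in U$ and $t>0$;
\item[(A2)] $G(\theta^*)-G(\theta)\ge|\theta-\theta^*|^\kappa/\Lambda$ for $\theta\in U$;
\item[(A3)] $\Theta\setminus U$ is covered by at most $\Lambda$ closed sets $V$ with $G(V)\le G(\theta^*)-1/\Lambda$.
\end{itemize}
A point is an \emph{inlier} if $\theta^*$ fits it, and an \emph{outlier} otherwise.
\end{definition}

In words, the expected consensus has one highest peak, which is at least as pointed as a cone ($\kappa=1$) or a paraboloid ($\kappa=2$). There may be any number of lesser structures, and the inliers may be a small minority. No convexity is assumed.

\begin{definition}\label{deflin}
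The data are \emph{linear} if $\Theta=\R^p$, $z=(x,y)$ and $r(z,\theta)=|y-x\cdot\theta|$, where
\[
|x|\le1,\qquad \E xx^T\succeq I/\Lambda,\qquad \Pr(x\cdot u=0)=0\ \text{ for all }u\ne0,
\]
and $y-x\cdot\theta^*$ has a conditional density $g(\cdot|x)\le\Lambda$. For linear data we take $\rho\le\epsilon$. Linear data are \emph{smooth} if they are $2$-regular and, within distance $\rho$ of $\pm\epsilon$, $g(\cdot|x)$ is twice continuously differentiable with $g\ge1/\Lambda$ and $|g'|,|g''|\le\Lambda$.
\end{definition}

If $\Theta$ is compact, or the data are linear, then (A3) holds for large $\Lambda$ as soon as $\theta^*$ is the only maximiser of $G$. This is Wald's compactness argument \cite{W}. As closed balls $V$ shrink to $\theta\ne\theta^*$, $G(V)$ decreases to $G(\theta)<G(\theta^*)$. In the linear case we also use, for unit vectors $u$, the sets $V=\{\theta:|\theta|\ge1/\eta,\ |\theta/|\theta|-u|\le\eta\}$. As $\eta\downarrow0$, the events $H_z\cap V\ne\emptyset$ decrease to a subset of $\{x\cdot u=0\}$, so $G(V)\to0$. Finitely many sets of these two kinds cover $\Theta\setminus U$.

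\begin{example}
Let $x$ be as in Definition \ref{deflin}, with noise independent of $x$. The synthetic experiment of \cite{S} has $\epsilon=0.1$, inlier noise uniform on $[-0.1,0.1]$, and outlier noise uniform on the rest of $[-5,5]$. If each point is an inlier with a fixed probability above $2\%$, the density is higher inside the band than outside, and the data are $1$-regular. If the inlier noise is instead centred Gaussian and the clutter is uniform on $[-5,5]$, the data are smooth.
\end{example}

From now on we translate so that $\theta^*=0$. Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ are positive and depend only on $p,\epsilon,\rho,\Lambda$. We use the parameters
\[
m=qN,\qquad h=m^{-1/\kappa},\qquad M=(mh)^p,\qquad \tau=qmh .
\]
Since $mh\ge1$, we have $M\ge1$ and $q\le\tau$. We also put $\bar m=\min\{m,N^{\kappa/(2\kappa-1)}\}$, $\bar h=\bar m^{-1/\kappa}$ and $\bar M=(\bar m\bar h)^p$. For $\kappa=1$ these are simply $\bar h=1/m$ and $\bar M=1$.

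\subsection{Outliers Have Larger Influence: The Noisy Case}\label{ordering}

Consider $n$ data points, of which $n_o$ are outliers. For a function $\phi$ of closed subsets of $\Theta$, always with $\phi(\emptyset)=0$, define
\[
W[\phi]=\sum_{S\subseteq[n]}w(S)\,\phi(Q_S),\qquad w(S)=q^{|S|}(1-q)^{n-|S|-n_o}.
\]
With $\lambda=q/(1-q)$, the weight $w(S)$ is a product over the points. An inlier contributes $q$ if it is in $S$ and $1-q$ otherwise. An outlier contributes $\lambda$ if it is in $S$ and $1$ otherwise. A condition in the square brackets stands for its indicator, and $W$ alone is the weight of all feasible sets. Every set of inliers is feasible, so $W\ge1$.

For nonempty $Q$ let $R(Q)=\min\{\rho,\sup_{\theta\in Q}|\theta|\}$. For a point $z$ let $s_z=r(z,0)-\epsilon$ and $t_z=\min\{\rho,|s_z|/\Lambda\}$. By (A1), $\Pr(t_z\le t)\le Ct$ for all $t\ge0$, and
\begin{equation}\label{decide}
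R(Q)<t_z\ \Longrightarrow\
\begin{cases}Q\subseteq H_z&\text{if $z$ is an inlier,}\\ Q\cap H_z=\emptyset&\text{if $z$ is an outlier.}\end{cases}
\end{equation}

The first lemma follows the usual pattern of posterior concentration arguments.

\begin{lemma}\label{local}
There is a constant $\tau_0>0$ such that, for $\kappa$-regular data, $N/2\le n\le N$ and $0\le t\le\rho$:
\begin{enumerate}
\item[(a)] if $\tau\le\tau_0$, then $\E W[R\ge t]\le CMe^{-ct/h}$;
\item[(b)] for every $q$, $\E\min\{1,W[R\ge t]\}\le C\bar Me^{-ct/\bar h}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take $\tau_0\le1/(16\Lambda^3)$. For a closed set $V$, let $d_V$ be the number of points fitted by no model in $V$, minus $n_o$. A set $S$ with $Q_S\cap V\ne\emptyset$ avoids those points, so
\begin{equation}\label{cover}
W[Q\cap V\ne\emptyset]\le(1-q)^{d_V}.
\end{equation}
Let $\alpha=\Pr(z\text{ inlier},\,H_z\cap V=\emptyset)$ and $\beta=\Pr(z\text{ outlier},\,H_z\cap V\ne\emptyset)$. Then $\alpha-\beta=G(0)-G(V)$. By independence, and since $\lambda\le q+2q^2$,
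\begin{equation}\label{mgf}
\E(1-q)^{d_V}=(1-q\alpha+\lambda\beta)^n\le\exp\{-nq(G(0)-G(V))+2nq^2\beta\}.
\end{equation}
For the sets in (A3), this is at most $e^{-m/(4\Lambda)}\le e^{-ct/h}$.

Cut $U$ into closed cells by a cubic grid of side $1/m$. In a cell $V$ choose a point $\theta_V$ of largest norm, and put $u_V=|\theta_V|/h$. By (A1), $G(V)\le G(\theta_V)+C/m$ and $\beta\le\Lambda^2|\theta_V|$. By (A2), the exponent in \eqref{mgf} is then at most
\[
C-\frac{u_V^\kappa}{2\Lambda}+2\Lambda^2\tau u_V\le C'-\frac{u_V}{4\Lambda}.
\]
If $R(Q_S)\ge t$, then $Q_S$ meets a set from (A3) or a cell with $u_V\ge t/h$. The cubes have side at most $h$, so comparison with an integral gives $\sum_Ve^{-u_V/(8\Lambda)}\le C(mh)^p$. Summing \eqref{mgf} over these sets proves (a).

(b) If $\tau_0\bar m<1$, the claim holds by the choice of $C$. Otherwise put $q_1=\tau_0\bar m/N\le q$. The value of $\tau$ belonging to $q_1$ is $(\tau_0\bar m)^{2-1/\kappa}/N\le\tau_0$. Use \eqref{cover} with the sets that (a) constructs for $q_1$. For every integer $d$, of either sign, $\min\{1,(1-q)^d\}\le(1-q_1)^d$. Therefore
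\[
\min\{1,W[R\ge t]\}\le\sum_V(1-q_1)^{d_V},
\]
and the proof of (a) bounds the expectation of this sum as required.
\end{proof}

\begin{theorem}\label{order}
Let the data be $\kappa$-regular, $1/N\le q<1$ and $0<\delta\le1$. With probability at least $1-C\bar Me^{-c\delta/\bar h}$,
\[
\Inf_i<\Inf_j\quad\text{for every inlier $i$ and every $j$ with }r(z_j,\theta^*)\ge\epsilon+\delta .
\]
\end{theorem}

\begin{proof}
Take $n=N$ and $t=\min\{\rho,\delta/\Lambda\}\ge c\delta$. For an inlier $i$, the set $S\cup\{i\}$ is feasible whenever $S$ has no outliers. So $Z_i^+\ge(1-q)^{n_o}$. For $j$ as in the statement, feasibility of $S\cup\{j\}$ forces $R(Q_S)\ge t$, by \eqref{decide}. So $Z_j^+\le(1-q)^{n_o}W[R\ge t]$. By \eqref{basic}, all the inequalities hold on the single event $W[R\ge t]<1$. Apply Lemma \ref{local}(b) and Markov's inequality.
\end{proof}

\begin{corollary}
For uniform influences, the ordering holds with probability tending to $1$ if $\kappa=1$ and $N\delta\to\infty$, or if $\kappa=2$ and $\delta\ge CN^{-1/3}\log N$.
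\end{corollary}

\subsection{Influence Function for Arbitrary Overlaps}\label{exact}

This subsection is deterministic. Take the linear residual, with $N>p$ points in \emph{general position}: any $p$ of the $x_i$ are linearly independent, and no model has residual exactly $\epsilon$ at $p+1$ points. Linear data have this property almost surely.

Let $B$ be a $p$-subset and $x=\sum_{b\in B}\gamma_bx_b$, with all $\gamma_b\neq0$. Put $\sigma_b=\operatorname{sign}\gamma_b$. On the parallelepiped $Q_B$, the function $x\cdot\theta$ has a unique maximiser $\theta_B^x$, given by
\begin{equation}\label{vertex}
x_b\cdot\theta_B^x=y_b+\epsilon\sigma_b\qquad(b\in B).
\end{equation}
If $i\notin B$ and $B\cup\{i\}$ is infeasible, the model of $Q_B$ with least residual at point $i$ is one of $\theta_B^{\pm x_i}$. Let $k(B,i)$ be the number of points that this model fits.

We group the subsets by their optimal basis. This is a standard device in LP-type sampling \cite{GW}, and \cite{X,CC} use it for related quantities.

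\begin{theorem}\label{formula}
For data in general position,
\[
\Inf_i=q^p\sum_B(1-q)^{N-1-k(B,i)},
\]
where $B$ runs over the $p$-subsets of $[N]\setminus\{i\}$ for which $B\cup\{i\}$ is infeasible.
\end{theorem}

\begin{proof}
Let $S$ be feasible with $|S|\ge p$, and suppose $x$ is not in the span of any $p-1$ of its vectors. We claim:
\begin{equation}\label{unique}
\text{exactly one $p$-subset $B\subseteq S$ has $\theta_B^x\in Q_S$, and this $\theta_B^x$ maximises $x\cdot\theta$ on $Q_S$.}
\end{equation}
The maximum over the polytope $Q_S$ is attained at a vertex. Exactly $p$ constraints are tight there; call this set $B$. Near the vertex $Q_S$ and $Q_B$ coincide, so by convexity the vertex is $\theta_B^x$, and it is the only maximiser. If also $\theta_{B'}^x\in Q_S\subseteq Q_{B'}$, then $\theta_{B'}^x$ is a maximiser on $Q_S$. It is therefore the same vertex, and $B'=B$.

Now let $S\subseteq[N]\setminus\{i\}$. If $|S|<p$, then $S\cup\{i\}$ is feasible. If $|S|\ge p$ and $S$ is feasible, then $S\cup\{i\}$ is infeasible exactly when $\max_{Q_S}x_i\cdot\theta<y_i-\epsilon$ or $\min_{Q_S}x_i\cdot\theta>y_i+\epsilon$. These cases are exclusive. Apply \eqref{unique} with $x=x_i$ in the first and $x=-x_i$ in the second. This partitions the sets counted by $\Inf_i$ into classes indexed by the $B$ of the statement. The class of $B$ consists of the sets that contain $B$ and avoid the $N-1-k(B,i)$ points, other than $i$, which its vertex does not fit.
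\end{proof}

\begin{example}
At $q=1/2$ the formula reads $2^N\hat f(i)=\sum_B2^{k(B,i)-p}$. For an inlier to one ideal structure of size $k$, the sum is over the $B$ that contain an outlier, and each term is $1$. This gives the value $\binom{N-1}{p}-\binom{k-1}{p}$ of \cite{S}.\footnote{The non-ideal formula in \cite{S} corrects only for pairwise overlaps, which is not enough in general. With $p=2$, $N=6$ and upper zeros $1234$, $1235$, $1236$, one has $2^N\hat f(4)=15$. That formula gives $16$, or $14$ if the common overlap is counted three times.}
\end{example}

The partition \eqref{unique} also evaluates $Z_i^-$. So for fixed $p$, all the $J_i$ can be computed exactly with $O(N^{p+2})$ arithmetic operations.

\subsection{Influence Function under Smooth Noise}\label{smooth}

Condition on one point $z_i=z$, and form the weights from the other $n=N-1$ points. With $W_z=W[Q\cap H_z=\emptyset]$ we have $J_i=W_z/W$. We first show that this ratio is close to the ratio of the expectations.

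\begin{lemma}\label{var}
For $\kappa$-regular data and $\tau\le\tau_0$, with $\tau_0$ reduced if necessary,
\[
\E\Big(\frac{W_z}{W}-\frac{\E W_z}{\E W}\Big)^2\le\frac{C\tau M^2}{(\E W)^2}.
\]
\end{lemma}

\begin{proof}
The difference equals $[(W_z-\E W_z)-(W_z/W)(W-\E W)]/\E W$, and $0\le W_z\le W$. So it suffices to show that $\operatorname{Var}W[\phi]\le C\tau M^2$ when $0\le\phi\le1$.

Number the other points $z_1,\dots,z_n$. On functions vanishing at $\emptyset$, define commuting operators
\[
T_j\phi(Q)=\begin{cases}q\,(\phi(Q\cap H_{z_j})-\phi(Q))&\text{if $z_j$ is an inlier,}\\ \lambda\,\phi(Q\cap H_{z_j})&\text{if $z_j$ is an outlier.}\end{cases}
\]
The product form of the weights gives $W[\phi]=\big(\prod_j(1+T_j)\phi\big)(\Theta)$. Each $T_j$ multiplies the supremum norm by at most $2q$. By \eqref{decide}, $T_j\psi(Q)=0$ for every $\psi$ when $R(Q)<t_{z_j}$. Any one of the operators can be placed outermost, so
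\begin{equation}\label{diff}
|T_1\cdots T_k\phi(Q)|\le(2q)^k\prod_{j\le k}\mathbf 1[t_{z_j}\le R(Q)].
\end{equation}

Let $\E_j$ average over $z_j$. Hoeffding's decomposition \cite{Ho} of a symmetric function of independent, identically distributed variables states that
\[
\operatorname{Var}W[\phi]=\sum_{k=1}^n\binom nk\|F_k\|_2^2,\qquad F_k=\prod_{j\le k}(1-\E_j)\,\E\big(W[\phi]\,\big|\,z_1,\dots,z_k\big).
\]
Expand $\prod_{j\le k}(1+T_j)$. Every term except $T_1\cdots T_k$ omits some $z_j$ and is annihilated by $1-\E_j$. In the definition of $F_k$ we may therefore replace $W[\phi]$ by $W'[T_1\cdots T_k\phi]$, where $W'$ is formed from $z_{k+1},\dots,z_n$. The operator $\prod_{j\le k}(1-\E_j)$ is an orthogonal projection. Minkowski's inequality, \eqref{diff} and $\Pr(t_z\le t)\le Ct$ now give
\[
\|F_k\|_2\le(2q)^k\,\E W'[(CR)^{k/2}].
\]

If $n-k\ge N/2$, integrating Lemma \ref{local}(a) gives $\E W'[R^{k/2}]\le CM(h/c)^{k/2}\,\Gamma(k/2+1)$. Log-convexity of $\Gamma$ gives $\Gamma(k/2+1)^2\le k!$. Since $\binom nk\le N^k/k!$ and $Nq^2h=\tau$, the $k$th term of the variance is at most $CM^2(C\tau)^k$. For small $\tau_0$ these terms sum to at most $C\tau M^2$.

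The remaining terms have $2k>N-2$. For them we use $W'\le(1-q)^{-N}\le2^N$, so that $\|F_k\|_2\le2^N(2q)^k$ by \eqref{diff}. Their total is at most $8^N(2q)^{N-2}=64(16q)^{N-2}$. This is at most $Cq\le C\tau M^2$, because $1/N\le q\le1/16$.
\end{proof}

Next we compute the expectations. The points $(x,y)$ and $(-x,-y)$ impose the same constraint, so we may take $y\ge0$, and then $s_z=y-\epsilon$. Let $\tilde g=g$ on $[-\epsilon,\epsilon]$ and $\tilde g=g/(1-q)$ elsewhere. With $B=[p]$ and the signs $\sigma_b$ of \eqref{vertex}, put
\[
D_x(\theta)=\E\Big[\,|\det(x_1,\dots,x_p)|\prod_{b\le p}\tilde g(x_b\cdot\theta-\epsilon\sigma_b\,|\,x_b)\Big].
\]

\begin{lemma}\label{mean}
Let the data be linear and $\kappa$-regular, with $\tau\le\tau_0$ and $N>p$. Fix $z=(x,y)$ with $0<|x|\le1$ and $y\ge0$. There is a measure $\nu$ on $\R^p$ such that
\[
\frac{\E W}{M}=\nu(\R^p)+O(e^{-c/h}),\qquad\frac{\E W_z}{M}=\nu\{u:x\cdot u<s_z/h\}+O(e^{-c/h}),
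\]
and $\nu\{|u|\ge T\}\le Ce^{-cT}$ for $0\le T\le\rho/h$. On $|u|\le\rho/h$ it has density
\begin{equation}\label{density}
\frac{1+O(1/N)}{p!}\,D_x(hu)\exp\{-m(G(0)-G(hu))+O(\tau|u|)\}.
\end{equation}
\end{lemma}

\begin{proof}
Almost surely \eqref{unique} applies to $x$ and to every feasible $S$ with $|S|\ge p$. Let $\theta_S$ be the maximiser, and define
\[
\nu(E)=\frac1M\,\E\sum_{S\text{ feasible},\ |S|\ge p}w(S)\,\mathbf 1[\theta_S/h\in E].
\]
Lemma \ref{local}(a) gives the tail bound. A set with $|S|<p$ has $R(Q_S)=\rho$. So does a set with $\min_{Q_S}x\cdot\theta>y+\epsilon$, since $y+\epsilon\ge\rho$. Together these sets have expected weight $O(Me^{-c/h})$. Any other feasible $S$ is counted in $W_z$ exactly when $x\cdot\theta_S<s_z$. This proves the two identities.

For the density, group the sets $S$ by the $B$ of \eqref{unique}. Condition on the points of $B$, and write $\theta=\theta_B^x$. Each point of $B$ contributes a factor $q$ if it is an inlier and $\lambda$ otherwise. Any other point may belong to $S$ only if $\theta$ fits it. Its expected factor is thus $1-q\alpha+\lambda\beta$, as in \eqref{mgf} with $V=\{\theta\}$. Now change variables from $(y_b)_{b\in B}$ to $\theta$ by \eqref{vertex}. The signs do not depend on the $y_b$, and the Jacobian is $|\det(x_b)_{b\in B}|$. The density of $\nu$ at $u=\theta/h$ is therefore exactly
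\[
\frac{h^p}{M}\binom npq^p\,D_x(\theta)\,(1-q\alpha+\lambda\beta)^{n-p}.
\]
The leading factor is $\binom{N-1}{p}N^{-p}$. Finally,
\[
(n-p)\log(1-q\alpha+\lambda\beta)=-m(\alpha-\beta)+O(Nq^2(\alpha+\beta)),
\]
where $\alpha-\beta=G(0)-G(\theta)$ and $\alpha+\beta\le C|\theta|$. This gives \eqref{density}.
\end{proof}

For smooth data, $G$ has bounded third derivatives on $U$. Let $A=-\nabla^2G(0)$. By (A2) and the bound on $g'$, we have $cI\preceq A\preceq CI$. Let $\Phi$ be the standard normal distribution function.

\begin{theorem}\label{gauss}
For smooth linear data and $1/N\le q\le N^{-3/5}$, almost surely
\[
\E\bigg[\Big(J_i-\Phi\Big(\frac{\sqrt{qN}\,(r(z_i,\theta^*)-\epsilon)}{\sqrt{x_i^TA^{-1}x_i}}\Big)\Big)^2\ \bigg|\ z_i\bigg]\le\frac{C}{qN}.
\]
\end{theorem}

\begin{proof}
The left side is at most $1$, so we may assume that $h=m^{-1/2}$ is small. The bound on $q$ gives $q\le\tau=m^{3/2}/N\le h^2\le\tau_0$. Put $z=z_i$, and consider $|u|\le h^{-1/3}$. In this range,
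\[
m(G(0)-G(hu))=\tfrac12u^TAu+O(h|u|^3),\qquad D_x(hu)=D_x(0)+O(h|u|+q).
\]
Also $c\le D_x(0)\le C$. The lower bound holds because $g(\pm\epsilon|\cdot)\ge1/\Lambda$ and
\[
\E|\det(x_1,\dots,x_p)|\ge\E\det(x_1,\dots,x_p)^2=p!\det\E x_1x_1^T\ge c.
\]
So in this range \eqref{density} equals
\[
\frac{D_x(0)}{p!}\,e^{-u^TAu/2}\big(1+O(h(1+|u|^3))\big).
\]
Outside it, both $\nu$ and the Gaussian have mass $O(h)$. Thus $\nu$ is within $O(h)$, in total variation, of a multiple of the normal law with mean $0$ and covariance $A^{-1}$. The multiple lies between $c$ and $C$. By Lemma \ref{mean}, $\E W\ge cM$ and
\[
\frac{\E W_z}{\E W}=\Phi\Big(\frac{s_z}{h\sqrt{x^TA^{-1}x}}\Big)+O(h).
\]
Lemma \ref{var}, with $\tau\le h^2$, completes the proof.
\end{proof}

In words, the relative influence climbs from $0$ to $1$ across a layer of width about $h$ at the edge of the band. It passes $1/2$ within about $h^2$ of the edge, whatever the value of $x_i$.

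\section{Exploiting Influence to Label the Data}\label{use}

\subsection{Thresholding}

The \emph{influence rule} declares point $i$ an outlier when $J_i>1/2$. By \eqref{basic}, this means $\Inf_i>Z/(2-q)$. Given $q$, the rule depends on the data only through the Boolean Function.

\begin{theorem}\label{label}
The expected number of points mislabelled by the influence rule is at most $C/q$ in each of the following cases:
\begin{enumerate}
\item[(a)] the data are $1$-regular and $1/N\le q<1$;
\item[(b)] the data are smooth and linear, and $1/N\le q\le N^{-3/5}$.
\end{enumerate}
In particular, it is $O(1)$ in (a) with $q=1/2$, and $O(N^{3/5})$ in (b) with $q=N^{-3/5}$.
\end{theorem}

\begin{proof}
It suffices to show that a given point is mislabelled with probability at most $C/m$. Condition on $z_i=z$, as in section \ref{smooth}.

(a) If $z$ is mislabelled, then \eqref{decide} gives $W[R\ge t_z]\ge W/2\ge1/2$. By Lemma \ref{local}(b), this has probability at most $Ce^{-cmt_z}$. Since $\Pr(t_z\le t)\le Ct$, the average over $z$ is at most $C/m$.

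(b) The value of $\Phi$ in Theorem \ref{gauss} lies on the correct side of $1/2$, at distance at least $c\min\{1,|s_z|/h\}$. By Chebyshev's inequality, $z$ is mislabelled with probability at most $Ch^2+C\min\{1,h^4/s_z^2\}$. Since $\Pr(|s_z|\le t)\le\Lambda t$, the average over $z$ is at most $Ch^2=C/m$.
\end{proof}

The order $1/q$ in (a) cannot be reduced by choosing another threshold.

\begin{example}
Take $p=1$, $x\equiv1$ and $a=1/(3\epsilon)$. Let $y$ have density $a$ on $[-\epsilon,\epsilon]$ and $a/2$ on $[-3\epsilon,-\epsilon)$. These data are linear and $1$-regular. Let $q\to0$ and $m\to\infty$, so that $M=1$ and $\tau\to0$.

For the inlier $y=\epsilon-t/m$, the density \eqref{density} tends to $ae^{-au}$ for $u>0$ and to $(a/2)e^{au/2}$ for $u<0$. The outlier $y=-\epsilon-t/m$ is written as $(-1,\epsilon+t/m)$. For it, the limit is $0$ for $u>0$ and $ae^{au/2}$ for $u<0$. Both limits have mass $2$. By Lemmas \ref{var} and \ref{mean}, the relative influences of the two points converge in mean square, uniformly for bounded $t>0$, to
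\[
\tfrac12e^{-at/2}\quad\text{and}\quad1-e^{-at/2}.
\]
Choose $t_0$ with $e^{-at_0/2}=0.8$. For $t_0/2\le t\le t_0$ the first limit is at least $0.4$ and the second is at most $0.2$. Each of these two windows contains $\Theta(1/q)$ points with probability tending to $1$, and all but a vanishing fraction have $J_i$ on the indicated side of $0.3$. So, with probability tending to $1$, every threshold mislabels at least $c/q$ points. The example also shows that Theorem \ref{order} needs a margin $\delta$ of order $1/(qN)$.
\end{example}

\subsection{No Method Has a Better Rate}

\begin{theorem}\label{minimax}
For all $p$ and $\epsilon$ there are $\rho$, $\Lambda$ and $c$ such that the following holds for large $N$. Every labelling rule mislabels, in expectation, at least $c$ points for some $1$-regular linear distribution, and at least $cN^{3/5}$ points for some smooth linear distribution, with constants $\rho,\Lambda$.
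\end{theorem}

\begin{proof}
We use Le Cam's two-point method. Let $x=(1,x')/\sqrt p$, with $x'$ uniform on $[-1,1]^{p-1}$. Let $y$ be independent of $x$, with density $g_l$, $l\in\{0,1\}$. Then $G(\theta)=\E K_l(x\cdot\theta)$, where $K_l(t)=\int_{t-\epsilon}^{t+\epsilon}g_l$. Suppose $K_l$ has a unique maximiser $t_l$, near which it falls by at least $c|t-t_l|^\kappa$. Then $\theta^*=(\sqrt p\,t_l,0,\dots,0)$, and (A2) holds.

For $\kappa=1$, put $t_0=0$ and $t_1=1/N$. Let $g_l$ equal $1/(4\epsilon)$ on $[t_l-\epsilon,t_l+\epsilon]$ and $1/(8\epsilon)$ on the rest of $[-3\epsilon,3\epsilon]$.

For $\kappa=2$, let $g_0$ be the standard normal density, so that $t_0=0$ and $K_0''(0)<0$. Fix a smooth $\psi$ supported in $[-1,1]$, with $\int\psi=0$ and $\psi(0)=1$. Put
\[
g_1(y)=g_0(y)+\omega^2\psi((y-\epsilon)/\omega),\qquad\omega=N^{-1/5}.
\]
For large $N$ this is a density, and its first two derivatives are bounded uniformly in $N$. We have $K_1\to K_0$ and $K_1''\to K_0''$ uniformly, and $K_1'(0)=\omega^2$. So $K_1$ has a unique maximiser $t_1\in[c\omega^2,C\omega^2]$, with the required fall.

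In both cases, (A3) holds for $g_0$ with radius $\rho/2$, by the argument after Definition \ref{deflin}. The same cover serves for $g_1$ with radius $\rho$, since $g_1\to g_0$ in $L^1$ and $t_1\to0$. So the constants can be chosen independently of $N$.

In both cases, too, $\int(g_1-g_0)^2/g_0\le C/N$. The likelihood ratio of the whole sample therefore has bounded second moment under $g_0$. By Cauchy--Schwarz, $\Pr_1(E)\le C\sqrt{\Pr_0(E)}$ for every event $E$.

Points with $\epsilon<y\le\epsilon+t_1$ are outliers under $g_0$ and inliers under $g_1$. With $\Pr_1$-probability at least $c$, there are at least $d$ of them, where $d=1$ for $\kappa=1$ and $d=cN^{3/5}$ for $\kappa=2$. Let $e_l$ count the errors of the rule against the labels of $g_l$. On that event $e_0+e_1\ge d$, so
\[
c\le{\Pr}_1(e_1\ge d/2)+C\sqrt{{\Pr}_0(e_0\ge d/2)}.
\]
One of the two probabilities is thus bounded away from zero.
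\end{proof}

\subsection{Uniform Influence and Exact MaxCon under Smooth Noise}

\begin{theorem}\label{cube}
Fix any smooth linear distribution and any $q\in(0,1)$. There is $c>0$, depending on the distribution, such that for large $N$ the following holds with probability at least $c$. There are sets $\mathcal I$ of inliers and $\mathcal O$ of outliers, each of size at least $cN^{2/3}$, such that:
\begin{enumerate}
\item[(a)] every MaxCon solution contains $\mathcal O$ and is disjoint from $\mathcal I$;
\item[(b)] $\Inf_i>\Inf_j$ for all $i\in\mathcal I$ and $j\in\mathcal O$.
\end{enumerate}
Hence exact MaxCon, and any thresholding of these influences, mislabel $\Omega(N^{2/3})$ points in expectation.
\end{theorem}

We use two published results. First, sample counts differ from their expectations by $O_P(\sqrt N)$, uniformly over a Vapnik--Chervonenkis (VC) class of sets \cite[Theorems 2.6.4 and 2.14.1]{VW}. Second, we use the following case of \cite[Theorem 1.1]{KP}.

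\begin{quote}
Let $\{\chi_\theta:\theta\in\R^p\}$ be a uniformly bounded VC-subgraph class with $\chi_0=0$. Suppose $\E\chi_\theta$ is uniquely maximised at $0$, with Hessian $-A\prec0$ there. Suppose that, near $0$, $\E\sup_{|\theta|\le t}\chi_\theta^2=O(t)$ and $\E|\chi_\theta-\chi_{\theta'}|=O(|\theta-\theta'|)$. Suppose $t^{-1}\E(\chi_{tu}-\chi_{tv})^2$ has a positive limit as $t\downarrow0$, for all $u\ne v$. If $\hat\theta\to0$ in probability, and $\hat\theta$ maximises $\sum_i\chi_\theta(z_i)$ to within $o_P(N^{1/3})$, then $N^{1/3}\hat\theta$ converges in law to $\xi$. Here $\xi$ is the almost surely unique maximiser of the Gaussian process that vanishes at $0$, has mean $-u^TAu/2$, and has those limits as the variances of its increments.
\end{quote}

\begin{proof}
Let $k^*$ be the maximum consensus, and let $\mathcal N$ be the set of models that fit at least $k^*-(\log N)^2$ points. With probability tending to $1$, $\mathcal N$ is a finite union of bounded polytopes. By the VC bound, (A2) and (A3), $\sup_{\theta\in\mathcal N}|\theta|\to0$ in probability.

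The class $\chi_\theta(z)=\mathbf 1[\theta\in H_z]-\mathbf 1[0\in H_z]$ satisfies the conditions above. The two moment bounds follow from (A1), and the limit is
\[
\E\big[(g(\epsilon|x)+g(-\epsilon|x))\,|x\cdot(u-v)|\big]>0.
\]
So $N^{1/3}\hat\theta\to\xi$ in law, for every measurable choice of $\hat\theta\in\mathcal N$.

Apply this to the choices that maximise and minimise one coordinate. The rescaled extreme values $X_N\ge Y_N$ have the same limit law, so $\E(\arctan X_N-\arctan Y_N)\to0$. By tightness, $X_N-Y_N\to0$ in probability. Hence $\operatorname{diam}\mathcal N=o_P(N^{-1/3})$. The limit process is positive at any given $u\ne0$ with positive probability, so $\Pr(\xi\ne0)>0$. Fix one choice $\hat\theta$. With probability at least $c$ we then have $cN^{-1/3}\le|\hat\theta|\le\rho$.

Since $|x|\le1$ and $\E xx^T\succeq I/\Lambda$, there is $c_1>0$ with $\Pr(|x\cdot\theta|\ge c_1|\theta|)\ge c_1$ for all $\theta$. Consider the points $(x,y)$ with $t:=|x\cdot\hat\theta|\ge c_1|\hat\theta|$, and put $y'=y\operatorname{sign}(x\cdot\hat\theta)$. Among these, define $\mathcal O$ and $\mathcal I$ by
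\[
\mathcal O:\ \ \epsilon<y'\le\epsilon+t/2,\qquad\qquad\mathcal I:\ \ -\epsilon\le y'\le-\epsilon+t/2 .
\]
Each region has probability at least $c|\hat\theta|$, because $g\ge1/\Lambda$ near $\pm\epsilon$. The regions are Boolean combinations of boundedly many half-spaces, so they form a VC class as $\hat\theta$ varies. Outside an event of vanishing probability, each therefore holds at least $cN^{2/3}$ data points, and $\operatorname{diam}\mathcal N<c_1|\hat\theta|/2$. Then every model in $\mathcal N$ fits all of $\mathcal O$ and none of $\mathcal I$. This proves (a).

An arrangement of $2N$ hyperplanes in $\R^p$ has $O(N^p)$ faces, so the models fit only $O(N^p)$ distinct sets of points. Since $Z\ge(1-q)^{N-k^*}$,
\[
\mu_q(Q_S\not\subseteq\mathcal N)\le CN^p(1-q)^{N-k^*+(\log N)^2}=o(Z).
\]
It follows that $Z_j^+=(1-o(1))Z$ for $j\in\mathcal O$ and $Z_i^+=o(Z)$ for $i\in\mathcal I$, uniformly. By \eqref{basic}, this proves (b).
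\end{proof}

\section{Conclusion}

The ordering of influences found in \cite{S} for ideal structures persists in noisy data, apart from points close to the edge of the band. In particular:
\begin{enumerate}
\item With a sharp edge, uniform influences mislabel a bounded number of points on average, however large the sample.
\item With smooth noise, a small $q$ is needed for the best accuracy, even when the influences are known exactly. Subsets of about $N^{2/5}$ points attain the minimax rate.
\item Under smooth noise, the exact MaxCon solution does not attain that rate.
\end{enumerate}

These results have limits. The hypotheses are probabilistic, so the ordering theorem does not contain the combinatorial statements of \cite{S}, and it does not rank the lesser structures among themselves. The constants depend on $p$. Optimality is over the classes of Definitions \ref{defreg} and \ref{deflin}, and more knowledge of the noise may allow better rates. Finally, we have treated exact influences, and have not analysed the additional error from estimating them by sampling.

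\end{document}
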